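# Bandit Exploration in the Hard-Tree Limit of Soft Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose reward estimator is a soft tree ensemble, in the regime where the split hardness $\alpha$ grows with the horizon $T$. Iwazaki and Suzumura proved $\tilde{\mathcal O}(\sqrt T)$ regret for their algorithm ST-UCB at fixed $\alpha$, and conjectured that it keeps working as the trees become hard. We show that the minimax regret on $\mathbb S^{d-1}$ is $\tilde\Theta(\min\{T,\sqrt{\alpha^{d-1}T}\})$. For $d\ge5$, ST-UCB incurs linear regret, whatever its confidence width, over a polynomial range of $\alpha$ in which no-regret learning is possible. We then prove that one additional term in the training loss repairs the algorithm. It localizes the estimator for every sequence of actions, yields a polylogarithmic confidence width, and attains the minimax rate at every hardness. As a consequence, soft trees no longer pay for their small regret with a small hypothesis space: they are near-minimax optimal on the whole RKHS of the ReLU neural tangent kernel.

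## 1 Introduction

Bandit algorithms handle large action spaces by fitting a reward model and quantifying its uncertainty. Tree ensembles are among the most successful models for tabular data, but their uncertainty under adaptive sampling is poorly understood. Iwazaki and Suzumura [8] obtained a no-regret guarantee for ST-UCB, an upper confidence bound (UCB) algorithm that trains *soft* trees by gradient descent.

Their analysis fixes the hardness $\alpha$ of the splits, and it leaves two questions open. First, does the algorithm still work when $\alpha\to\infty$, so that the model approaches an ensemble of hard trees? They conjectured that it does. Second, their guarantee covers a much smaller function space than the one induced by ReLU networks. Can less smooth splits close this gap? They expected so, at the price of a regret bound like that of NN-UCB [23], which is in general not sublinear. This paper addresses both questions.

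**Related works.** The analysis in [8] rests on the tree neural tangent kernel (TNTK) of Kanoh and Sugiyama [10]. Deng et al. [5] give regret guarantees for Bayesian additive regression trees, with a separate model for each of finitely many arms.

Standard online confidence bounds for kernel regression have width of order $\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain (MIG). Vakili et al. [18] asked whether this factor is necessary. Lattimore [12] and Hu and Simchi-Levi [7] showed that it is, in the worst case over kernels. For smoothness $\nu$ in dimension $m$, tuned GP-UCB has the regret exponent $(\nu+2m)/(2\nu+2m)$ [21], whereas the minimax exponent is $(\nu+m)/(2\nu+m)$ [16]. Polynomially large widths are known to be suboptimal [20].

Better rates are obtained by splitting the data into independent layers [11] or by fitting separate models on a partition of the domain [9, 13, 15]. The closest result to our upper bound is by Maran and Szepesvári [15], who use domain splitting to avoid amplifying misspecification. We train a single global model, and a partition appears only in the proof.

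Our proof uses the weighted energy method of Agmon [2], and the term *screening* is borrowed from kriging [17]. Skipping uninformative observations is due to Zhang et al. [22]. Fitting rough functions with a rescaled analytic kernel is classical in regression [19].

**Contributions.**

- In Sec. 3.1, we introduce screened ST-UCB, which adds a penalty on the model output to the training loss.
- In Sec. 3.2, we prove that this penalty localizes the estimator for every design (Lemma 3.2). The confidence width is then polylogarithmic, although the MIG is polynomial in $\alpha$. The regret is $\tilde{\mathcal O}(\sqrt{\alpha^{d-1}T})$, and we give a matching lower bound. Up to logarithms, no-regret learning is therefore possible exactly when $\alpha\ll T^{1/(d-1)}$.
- In Sec. 4, we prove that the original ST-UCB breaks down much earlier when $d\ge5$. We also show that the screened algorithm is near-minimax optimal on Hölder classes and on the RKHS of the ReLU neural tangent kernel (NTK).

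## 2 Preliminaries

**Problem setting.** Fix $d\ge3$, and write $m=d-1$ and $\mathbb S=\mathbb S^{d-1}$. Let $f:\mathcal X\to\mathbb R$ be unknown, where $\mathcal X\subset\mathbb S$ may be infinite. At step $t$, the environment reveals a nonempty compact set $\mathcal X_t\subset\mathcal X$, which may depend on the past. The learner picks $x_t\in\mathcal X_t$ and observes $y_t=f(x_t)+\xi_t$. The regret is $R_T=\sum_{t\le T}[\sup_{\mathcal X_t}f-f(x_t)]$.

Integrals over $\mathbb S$ use the uniform probability measure. We put $\operatorname{dist}(x,z)=(1-(x^\top z)^2)^{1/2}$, which is a metric once antipodal points are identified.

**Soft tree ensemble.** We use the model of [8, 10]. A tree is a perfect binary tree of depth $\mathcal D\ge2$. An internal node with parameter $w\in\mathbb R^d$ sends $x$ to the left with probability $\frac12+\frac12\operatorname{erf}(\alpha w^\top x)$, and the tree outputs its expected leaf value. The ensemble $h(x;\theta)$ is the sum of $M$ trees divided by $\sqrt M$, where $M$ is even and $\theta$ collects all node and leaf parameters.

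Throughout, $1\le\alpha\le T$ and $\delta\in(0,1)$, and
$$\ell=\ln(e\alpha),\qquad \Lambda=\ln(eT/\delta).$$
Constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\mathcal D$ (and on $\nu$ where it appears). They never depend on $\alpha$.

**Tree neural tangent kernel.** Under standard normal parameters, the expected inner product of the parameter gradients of one tree is the TNTK [10, Theorem 1]. Eq. (16) of [8] can be rewritten as
$$k_\alpha(x,x')=F(r\,x^\top x'),\qquad F(z)=\frac{\mathrm d}{\mathrm dz}\Big[z\Big(\frac12+\frac{\arcsin z}{\pi}\Big)^{\mathcal D}\Big],\qquad r=\frac{2\alpha^2}{1+2\alpha^2}.\tag{1}$$
Define $a>0$ by $\cosh a=1/r$. Then $c/\alpha\le a\le1/\alpha$ and $k_\alpha(x,x)\asymp\alpha$. Near the diagonal, $k_\alpha(x,x')\asymp(a+|x-x'|)^{-1}$. Thus hard trees have a sharp peak and a long-range tail.

Let $(\mathcal H_\alpha,\|\cdot\|_\alpha)$ be the RKHS of $k_\alpha$. Let $P_n$ be the projection onto spherical harmonics of degree $n$, a space of dimension $\asymp(n+1)^{m-1}$, and let $\lambda_n$ be the corresponding eigenvalue of $k_\alpha$. Then $\|u\|_\alpha^2=\sum_n\lambda_n^{-1}\|P_nu\|_2^2$.

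## 3 UCB strategy based on nearly hard trees

### 3.1 Proposed algorithm: screened ST-UCB

**Initialization.** Draw $M/2$ trees with independent standard normal parameters, and duplicate each with its leaf values negated. The resulting $\theta_0$ satisfies $h(\cdot;\theta_0)=0$. Let $g(x)=\nabla_\theta h(x;\theta_0)$.

**Learning.** Given a set $I_t\subset\{1,\dots,t\}$ of retained steps, $\theta_t$ is the result of $J$ gradient steps of size $\eta$, started at $\theta_0$, on
$$L_t(\theta)=\sum_{i\in I_t}(h(x_i;\theta)-y_i)^2+\|\theta-\theta_0\|_2^2+\zeta\int h(x;\theta)^2\,\mathrm dx.\tag{2}$$
The last term is the screening penalty. It acts as fictitious zero rewards spread over the sphere, and it requires no interaction with the environment.

**UCB-based selection of $x_t$.** The uncertainty estimate is
$$\tilde\sigma_t^2(x)=g(x)^\top V_t^{-1}g(x),\qquad V_t=I+\zeta\int gg^\top+\sum_{i\in I_t}g(x_i)g(x_i)^\top .$$

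> **Algorithm 1** Screened ST-UCB
>
> **Input:** $\alpha,\beta,\zeta,\tau,M,J,\eta$. Initialize $\theta_0$ and set $I_0=\emptyset$. For $t=1,\dots,T$:
> 1. Play $x_t\in\arg\max_{x\in\mathcal X_t}[h(x;\theta_{t-1})+\beta\tilde\sigma_{t-1}(x)]$ and observe $y_t$.
> 2. Set $I_t=I_{t-1}\cup\{t\}$ if $\tilde\sigma_{t-1}(x_t)\ge\tau$, and $I_t=I_{t-1}$ otherwise.
> 3. Train $\theta_t$ on Eq. (2).

The choice $\zeta=\tau=0$ is ST-UCB with regularization parameter $\rho=1$. A positive $\tau$ is needed only under misspecification.

### 3.2 Theory of screened ST-UCB

**Assumptions for theoretical analysis.**

**Assumption 3.1.** *There are known $B\ge1$ and $\varepsilon\in[0,B]$ such that: (i) $\xi_t$ is $B$-sub-Gaussian conditionally on $\theta_0$, the past, and $x_t$; (ii) $|f|\le B$ on $\mathcal X$; (iii) $f=f_1+f_2+f_3$ on $\mathcal X$, where $\|f_1\|_\alpha\le B$, $f_2$ is a polynomial of degree at most $\alpha$ with $\sup_{\mathbb S}|f_2|\le B$, and $\sup_{\mathcal X}|f_3|\le\varepsilon$.*

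**Remark 3.1.** The setting of [8] is $f_2=f_3=0$. Condition (ii) is automatic at fixed $\alpha$, up to a constant. Here it keeps the scale of the rewards fixed as $\alpha$ grows.

With $H=2BT/\delta$ and a sufficiently large constant $C_0$, we require
$$M\ge H^{C_0},\qquad \eta\le H^{-C_0},\qquad \eta J\ge C_0\ln H.\tag{3}$$
Unlike the condition in [8], this involves neither $|\mathcal X|$ nor the smallest eigenvalue of a kernel matrix.

**Spectrum and localization of TNTK.** We first describe the eigenvalues uniformly in $\alpha$. Put $\omega_n=a+1/(n+1)$, and let $\Delta e_n=e_{n+2}-e_n$ for any sequence $(e_n)$.

**Lemma 3.1** (Eigenvalues of TNTK). *For all $n,l\ge0$,*
$$\lambda_n\asymp e^{-an}(n+1)^{-m/2}\omega_n^{m/2-1},\qquad|\Delta^l\lambda_n|\le C_l\,\omega_n^l\lambda_n .$$
*In particular, $\lambda_n\asymp(n+1)^{1-m}$ for $n\le C\alpha$.*

To describe the infinite ensemble, equip $\mathcal H_\alpha$ with the inner product
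$$\mathcal B_t(u,v)=\langle u,v\rangle_\alpha+\zeta\int uv+\sum_{i\in I_t}u(x_i)v(x_i).$$
Let $K_t$ be its reproducing kernel, and define
$$\mu_t(x)=\sum_{i\in I_t}K_t(x,x_i)y_i,\qquad\sigma_t^2(x)=K_t(x,x)=\sup_{u\ne0}\frac{u(x)^2}{\mathcal B_t(u,u)}.\tag{4}$$
The next lemma is the central step. It is deterministic, and it places no condition on the number, spacing, or multiplicity of the observations.

**Lemma 3.2** (Screening). *Let $\zeta=\alpha^{m-1}$. For any observation points and any $x_0\in\mathbb S$, the function $u=K_t(x_0,\cdot)$ satisfies*
$$\sum_{i\in I_t}W(x_i)u(x_i)^2+\alpha^{m-1}\int Wu^2\le C\sigma_t^2(x_0),\qquad W(x)=\big(1+\alpha\operatorname{dist}(x,x_0)\big)^{2m-2}.$$

Hence the prediction at $x_0$ is governed by observations within distance about $1/\alpha$ of $\pm x_0$. The two lemmas are proved in Appendices A.1 and B.1.

**Confidence bound.** A region of diameter $1/\alpha$ has polylogarithmic information gain. Screening allows this local quantity to replace the global MIG, which is at least $c\min\{T,\alpha^m\}$ by Lemma E.1.

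**Theorem 3.1** (Confidence bound at every hardness). *Suppose that Assumption 3.1 and Eq. (3) hold. Set $\zeta=\alpha^{d-2}$, $\tau=\varepsilon$, and $\beta=C_1B\sqrt{\ell\Lambda^d}$ for a sufficiently large constant $C_1$. For any adaptive rule of choosing the actions, with probability at least $1-\delta$,*
$$|f(x)-h(x;\theta_t)|\le\beta\tilde\sigma_t(x)+\varepsilon\qquad\text{for all }0\le t\le T,\ x\in\mathcal X.$$

**Regret bounds.**

**Theorem 3.2** (Upper bound). *Under the conditions of Theorem 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le CB\sqrt\ell\,\Lambda^d\Big(\sqrt{\alpha^{d-1}T}+\varepsilon T\Big).$$

For fixed $\alpha$ and $\varepsilon=0$, this is the rate $\sqrt T\ln^dT$ of [8]. Its dependence on $\alpha$ is optimal up to logarithms. Let $\mathcal F_\alpha=\{f:\|f\|_\alpha\le1,\ \|f\|_\infty\le1\}$.

**Theorem 3.3** (Lower bound). *Let $\mathcal X_t=\mathbb S$ and let the noise be standard normal. Every algorithm has $\mathbb E R_T\ge c\min\{T,\sqrt{\alpha^{d-1}T}\}$ for some $f\in\mathcal F_\alpha$.*

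The proofs are in Appendices B.3 and C. The lower bound uses the bump construction of [16]; see [14] for general fixed kernels.

## 4 Comparison with ST-UCB and NN-UCB

**Comparison of regret.** Summing Lemma A.1 over cells gives $\gamma_T=\tilde{\mathcal O}(\alpha^{d-1})$. The usual $\tilde{\mathcal O}(\gamma_T\sqrt T)$ analysis therefore supports the conjecture of [8] while $\alpha\ll T^{1/(2d-2)}$. In high dimension, ST-UCB fails soon after that point.

**Theorem 4.1** (Failure without screening). *Let $d\ge5$. Put $d_*=2d-5$ for odd $d$ and $d_*=2d-6$ for even $d$. Suppose that*
$$C_2\big(T\ln^2(eT)\big)^{1/d_*}\le\alpha\le T^{1/(d-1)}$$
*for a sufficiently large constant $C_2$. Run ST-UCB ($\zeta=\tau=0$) under Eq. (3) with $B=1$ and $\delta=1/4$. For every $\beta\ge0$, there are $f\in\mathcal F_\alpha$, conditionally centered noise bounded by $1$, and adaptive action sets of size at most two, such that $\mathbb ER_T\ge cT$.*

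Since $d_*>d-1$, there is a polynomial range of $\alpha$ in which ST-UCB has linear regret and screened ST-UCB has sublinear regret. For example, if $d=11$ and $\alpha=T^{1/16}$, the two rates are $\Theta(T)$ and $\tilde{\mathcal O}(T^{13/16})$. Here $\varepsilon=0$, so the penalty is the only structural difference between the algorithms.

The proof, in Appendix D.1, has two cases. A large $\beta$ explores forever. A small $\beta$ is defeated by noise collected in a thin band, which the long-range tail of the TNTK amplifies into a large error elsewhere.

**Comparison of hypothesis space.** For $\nu>0$, let $\mathcal A^\nu$ consist of the functions with $\|f\|_\infty\le1$ that, for every $n\ge0$, lie within $(n+1)^{-\nu}$ of a polynomial of degree at most $n$ in the supremum norm. By Jackson's theorem on the sphere [4], it contains a multiple of the unit ball of the Hölder space $C^\nu(\mathbb S)$.

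Let $\mathcal H_{\rm NTK}$ be the RKHS of a ReLU NTK with at least two hidden layers. Its eigenvalues are $\asymp(n+1)^{-d}$, with constants depending on the network depth [3].

**Corollary 4.1.** *With $\alpha=T^{1/(2\nu+d-1)}$, screened ST-UCB has regret $\tilde{\mathcal O}(T^{(\nu+d-1)/(2\nu+d-1)})$ with high probability on any fixed multiple of $\mathcal A^\nu$. With $\alpha=T^{1/d}$, it has regret $\tilde{\mathcal O}(T^{(2d-1)/(2d)})$ on the unit ball of $\mathcal H_{\rm NTK}$. Both rates are minimax optimal up to logarithmic factors.*

These exponents were already attainable by partitioning or layering [11, 13]. The corollary attains them with one gradient-trained model and an ordinary UCB rule, against adaptive action sets. Hardening thus covers the ReLU hypothesis space without the loss of the no-regret property anticipated in [8].

Rewards given by hard trees are also covered.

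**Corollary 4.2.** *Let $f$ be a convex combination of any number of hard trees of depth $\mathcal D$ with leaf values in $[-1,1]$. Suppose that $|w^\top x|\ge\gamma>0$ for every unit split normal $w$ and every $x\in\mathcal X$. With $\alpha=\min\{T,C\gamma^{-1}\ln(eT)\}$, the regret is $\tilde{\mathcal O}(\gamma^{-(d-1)/2}\sqrt T)$ with high probability.*

## 5 Conclusion and future direction

We determined, up to logarithms, how fast soft trees can be hardened without losing the no-regret property. ST-UCB does not reach this threshold for $d\ge5$, and an output penalty suffices to reach it for every $d\ge3$.

Theorem 4.1 does not cover $d\le4$, a time-varying $\beta$, or a regularization parameter that varies with $T$. The ensemble size in Eq. (3) is polynomial but not optimized. Greedy tree construction also remains outside our analysis.

## A Spectrum and information gain of TNTK

### A.1 Proof of Lemma 3.1

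We represent $\lambda_n$ as a Laplace transform in $n$.

**Step 1: Cauchy representation.** The function $F$ is holomorphic off $(-\infty,-1]\cup[1,\infty)$. It is $\mathcal O(|z\mp1|^{-1/2})$ near $\pm1$ and $\mathcal O(\ln^{\mathcal D}|z|)$ at infinity. Put $p_\pm(u)=\sinh u\cdot\operatorname{Im}F(\pm\cosh u+i0)$. Since $\arcsin(\pm\cosh u+i0)=\pm\pi/2+iu$,
$$p_+(u)=\frac{\mathrm d}{\mathrm du}\big[\cosh u\operatorname{Im}(1+iu/\pi)^{\mathcal D}\big],\qquad p_-(u)=\frac{\mathrm d}{\mathrm du}\big[\cosh u\operatorname{Im}(iu/\pi)^{\mathcal D}\big].$$
Thus $p_+(0)=\mathcal D/\pi$, $p_-(0)=0$, and $|p_\pm(u)|\le C(1+u)^{\mathcal D}e^u$. Cauchy's formula for $(F(z)-F(0))/z$ gives
$$F(z)=F(0)+\frac1\pi\sum_\pm\pm\int_0^\infty p_\pm(u)\Big(\frac1{\cosh u\mp z}-\frac1{\cosh u}\Big)\mathrm du.\tag{5}$$
The integrals converge absolutely and uniformly for $|z|\le r$.

**Step 2: Laplace representation.** Let $b=(m-1)/2$ and $t=x^\top x'$. By the Poisson kernel formula, $2^{-b}\sinh s\,(\cosh s-t)^{-b-1}$ has eigenvalues $e^{-(n+b)s}$. For $y>1$, we have $(y-t)^{-1}=b\int_y^\infty(v-y)^{b-1}(v-t)^{-b-1}\mathrm dv$. Hence $(y-t)^{-1}$ has eigenvalues
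$$b2^b\int_{\operatorname{arcosh}y}^\infty(\cosh s-y)^{b-1}e^{-(n+b)s}\,\mathrm ds .$$
Replacing $t$ by $-t$ multiplies these by $(-1)^n$, and constants affect only $n=0$. Insert $z=rt$ in Eq. (5) and substitute $s=a+v$. For $n$ at least a large constant $n_0$, we get
$$\lambda_n=\int_0^\infty e^{-(n+b)(a+v)}w(v)\,\mathrm dv,\qquad w(v)=\frac{b2^b}{\pi r^b}\int_0^Up(u)(\cosh U-\cosh u)^{b-1}\mathrm du.\tag{6}$$
Here $\cosh U=\cosh v+\tanh a\sinh v$, and $p=p_+-(-1)^np_-$ depends only on the parity of $n$. The next bounds also hold with $|p|$ in place of $p$, which justifies Fubini's theorem.

**Step 3: Estimates.** For $v\le1$ we have $U^2\asymp v(v+a)$ and $\int_0^U(\cosh U-\cosh u)^{b-1}\mathrm du\asymp U^{m-2}$. Since $p(0)>0$ and $U\le1+v$, there is a constant $v_0>0$ such that
$$|w(v)|\le C(v(v+a))^{m/2-1}e^{Cv}\quad(v>0),\qquad w(v)\ge c(v(v+a))^{m/2-1}\quad(v\le v_0).$$
Applying $\Delta^l$ multiplies the integrand in Eq. (6) by a factor of modulus at most $(2a+2v)^l$. Therefore
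$$|\Delta^l\lambda_n|\le C_le^{-an}n^{-m/2}\omega_n^{m/2-1+l}.$$
For the lower bound, $v\le v_0$ contributes at least $ce^{-an}n^{-m/2}\omega_n^{m/2-1}\ge ce^{-an}n^{1-m}$. The range $v>v_0$ contributes at most $Ce^{-an}e^{-nv_0/2}$ in modulus, which is negligible for $n\ge n_0$.

For $n<n_0$, it suffices to show $\lambda_n\asymp1$. The bound $|F(rt)|\le C(1-t^2)^{-1/2}$ is integrable on $\mathbb S$ because $m\ge2$, so every eigenvalue is at most $C$. All Taylor coefficients of $F$ are positive because $\mathcal D\ge2$, and $r\ge2/3$. Each kernel $t^j$ is positive semidefinite, and $t^n$ has a positive $n$-th eigenvalue. Hence $\lambda_n\ge c$. ∎

### A.2 Local information gain

Partition $\mathbb S$ into the Voronoi *cells* of a maximal $1/(8\alpha)$-separated set in the Euclidean distance. There are at most $C\alpha^m$ cells. Since $2m-2\ge m$, summing over dyadic shells around $\pm x_0$ shows that the weight of Lemma 3.2 satisfies
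$$\sum_Q\frac1{\inf_QW}\le C\ell,\qquad\int W^{-1}\le C\ell\alpha^{-m}.\tag{7}$$

**Lemma A.1.** *Let $\mathbf K$ be the matrix of $k_\alpha$ on at most $T$ points of one cell $Q$, with repetitions allowed. Then $\ln\det(I+\alpha^{2m}\mathbf K)\le C\Lambda^d$. Moreover,*
$$\sum_{t\in I_T:\,x_t\in Q}\min\{1,\sigma_{t-1}^2(x_t)\}\le C\Lambda^d.\tag{8}$$

*Proof.* Write $F(rt)=\sum_jb_jt^j$. Each $u\in\mathcal H_\alpha$ has the form $\sum_j\sqrt{b_j}\langle U_j,x^{\otimes j}\rangle$ with $\sum_j|U_j|^2=\|u\|_\alpha^2$. It therefore extends holomorphically to $x\in\mathbb C^d$ with $r|x|^2<1$, where $|u(x)|\le F(r|x|^2)^{1/2}\|u\|_\alpha$.

After a rotation, $Q$ is covered by $x(z)=(\sqrt{1-z^\top z},z)$ with $|z|\le1/(8\alpha)$. For complex $|z|\le1/(4\alpha)$, we have $r|x(z)|^2\le r(1+2|z|^2)\le1-1/(4\alpha^2)$. Thus $|u(x(z))|\le C\sqrt\alpha\|u\|_\alpha$ there. By Cauchy's estimate on complex lines, the Taylor polynomial of degree less than $p$ has error at most $C\sqrt\alpha\,2^{-p}\|u\|_\alpha$ on $Q$.

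The functions whose Taylor polynomial vanishes form a closed subspace of codimension at most $p^m$. Hence $\mathbf K$ is a sum of two positive semidefinite matrices, one of rank at most $p^m$ and one of trace at most $CT\alpha4^{-p}$. It follows that
$$\ln\det(I+\alpha^{2m}\mathbf K)\le p^m\ln(1+CT\alpha^{2m+1})+CT\alpha^{2m+1}4^{-p}.$$
Taking $p=\lceil C\Lambda\rceil$ proves the first claim.

By Eq. (4), dropping the penalty and the observations outside $Q$ only increases the variances. For the increased variances, $\sum\ln(1+\sigma^2)=\ln\det(I+\mathbf K)$. Eq. (8) follows from $\min\{1,s\}\le2\ln(1+s)$. ∎

## B Confidence bounds of nearly hard trees

### B.1 Proof of Lemma 3.2

Put $A_n=\lambda_n^{-1}+\alpha^{m-1}$ and $A=\sum_nA_nP_n$. Write $\langle u,v\rangle_A=\langle u,v\rangle_\alpha+\alpha^{m-1}\int uv$ for the associated form. Lemma 3.1 gives $A_{n+2}\asymp A_n$.

Fix $x_0$, and let $q_1,\dots,q_{d^2}$ be the entries of $xx^\top-x_0x_0^\top$. They vanish at $x_0$ and satisfy $\sum_iq_i^2=2\operatorname{dist}(x,x_0)^2$. Multiplication by $q_i$ maps degree $n$ into degrees $n-2,n,n+2$, so it is bounded on $\mathcal H_\alpha$. For a word $\gamma=(\gamma_1,\dots,\gamma_j)$ and an operator $E$, write
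$$q_\gamma=q_{\gamma_1}\cdots q_{\gamma_j},\qquad\operatorname{ad}_\gamma E=[q_{\gamma_1},[\dots,[q_{\gamma_j},E]]].$$

**Lemma B.1** (Commutator bound). *Let $E=\sum_ne_nP_n$, where $|\Delta^le_n|\le C_l\omega_n^l/\lambda_n$ for all $n,l\ge0$. If $|\gamma|=j\le m-1$, then*
$$\|(\operatorname{ad}_\gamma E)P_n\|_{L^2\to L^2}\le C\omega_n^j/\lambda_n\le Ca^jA_n.$$

*Proof.* We begin with the second inequality. If $a(n+1)\ge1$, then $\omega_n\le2a$. Otherwise, $\omega_n^j/\lambda_n\le C(n+1)^{m-1-j}\le C\alpha^{m-1-j}$. This is where the penalty is needed.

The first inequality is immediate for $j=0$ and for $n<4j$. In the remaining case, $(\operatorname{ad}_\gamma E)P_n$ involves only the degrees $n-2j,n-2j+2,\dots,n+2j$. Let $\mathsf L$ be the nonnegative Laplace–Beltrami operator, with eigenvalues $z_n=n(n+m-1)$. On these degrees, $E$ agrees with its Newton interpolant
$$\sum_{i=0}^{2j}e^{(i)}_{n-2j}\prod_{l<i}(\mathsf L-z_{n-2j+2l}),\qquad e_n^{(0)}=e_n,\quad e^{(i+1)}_n=\frac{\Delta e_n^{(i)}}{z_{n+2i+2}-z_n}.$$
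Each denominator is affine in $n$ and is $\asymp n$. The discrete Leibniz rule and induction on $i$ give $|\Delta^le_n^{(i)}|\le C\omega_n^{l+i}n^{-i}/\lambda_n$.

Now distribute the $j$ commutators over the $i$ factors of a product. All intermediate vectors remain in the degrees listed above. There are four cases for a factor:

- With no commutator, it has norm at most $Cn$ on these degrees.
- With one, it is a first-order differential operator with bounded coefficients, and again has norm at most $Cn$.
- With two, it is multiplication by a bounded function.
- With three or more, it vanishes.

In a nonzero term, at least $(j-i)_+$ factors receive two commutators. The $i$-th summand therefore contributes at most $C\omega_n^in^{-(j-i)_+}/\lambda_n$. This is at most $C\omega_n^j/\lambda_n$, because $1/(n+1)\le\omega_n\le2$. ∎

*Proof of Lemma 3.2.* By Lemma 3.1 and the Leibniz rule applied to $\lambda_n\lambda_n^{-1}=1$, the sequence $e_n=\lambda_n^{-1}$ satisfies the hypothesis of Lemma B.1. Multiples of the identity have zero commutators. Since $\operatorname{ad}_\gamma A$ shifts degrees by a bounded even amount, Cauchy–Schwarz gives
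$$|\langle v',(\operatorname{ad}_\gamma A)v\rangle_{L^2}|\le Ca^{|\gamma|}\|v'\|_A\|v\|_A\qquad(1\le|\gamma|\le m-1).\tag{9}$$

Let $\kappa=c_0/a$ for a small constant $c_0\le1$. With sums over all words of length $0,\dots,m-1$, define
$$\Psi_\gamma=\kappa^{|\gamma|}q_\gamma,\qquad W_0=\sum_\gamma\Psi_\gamma^2,\qquad N(v)^2=\sum_\gamma\|\Psi_\gamma v\|_A^2 .$$
Then $W_0(x_0)=1$ and $W_0\asymp W$. Moving the factors of $\Psi_\gamma$ past $A$ one at a time gives
$$\Psi_\gamma A=\sum_S\kappa^{|S|}(\operatorname{ad}_{\gamma_S}A)\Psi_{\gamma\setminus S},$$
where $S$ ranges over subsets of the positions of $\gamma$.

For a polynomial $v$, we have $\langle v,W_0v\rangle_A=\sum_\gamma\langle\Psi_\gamma v,\Psi_\gamma Av\rangle_{L^2}$. The terms with $S=\emptyset$ sum to $N(v)^2$. By Eq. (9), the others total at most $Cc_0N(v)^2$ in modulus. For small $c_0$, we obtain
$$\langle v,W_0v\rangle_A\ge\tfrac12N(v)^2\ge\tfrac12\alpha^{m-1}\int W_0v^2.\tag{10}$$
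By density, this holds for all $v\in\mathcal H_\alpha$.

Finally, apply the reproducing property of $u=K_t(x_0,\cdot)$ to the function $W_0u$:
$$\sigma_t^2(x_0)=W_0(x_0)u(x_0)=\mathcal B_t(u,W_0u)=\langle u,W_0u\rangle_A+\sum_{i\in I_t}W_0(x_i)u(x_i)^2.$$
Eq. (10) completes the proof. ∎

The same tool controls the polynomial part of the reward.

**Lemma B.2.** *A polynomial $p$ of degree at most $\alpha$ satisfies $\|Ap\|_\infty\le C\sqrt\ell\,\alpha^{m-1}\|p\|_\infty$.*

*Proof.* Take a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The operator $E=\sum_n\chi(an)\lambda_n^{-1}P_n$ satisfies the hypothesis of Lemma B.1, and $Ap=Ep+\alpha^{m-1}p$. Let $E(x,y)$ be its kernel.

For $|\gamma|\le m-1$, the operator $\operatorname{ad}_\gamma E$ annihilates degrees above $C\alpha$ and has norm at most $Ca^{|\gamma|}\alpha^{m-1}$. Its kernel at $(x,x_0)$ is $q_\gamma(x)E(x,x_0)$. This function is the image under $\operatorname{ad}_\gamma E$ of the kernel of $\sum_{n\le C\alpha}P_n$ at $x_0$, whose $L^2$ norm is at most $C\alpha^{m/2}$.

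Summing over $\gamma$ gives $\int WE(\cdot,x_0)^2\le C\alpha^{3m-2}$. By Cauchy–Schwarz and Eq. (7), $\|E(\cdot,x_0)\|_1\le C\sqrt\ell\,\alpha^{m-1}$ for every $x_0$. ∎

### B.2 Finite ensembles

**Lemma B.3.** *Let $\zeta\in\{0,\alpha^{m-1}\}$. Under Assumption 3.1(i)–(ii) and Eq. (3), with probability at least $1-\delta/2$, for all $t\le T$ and $x\in\mathbb S$,*
$$|h(x;\theta_t)-\mu_t(x)|\le\sigma_t(x),\qquad\tfrac12\sigma_t(x)\le\tilde\sigma_t(x)\le2\sigma_t(x).$$

*Proof.* This is a linearization argument as in [8, 23], made uniform over the sphere.

**Random events.** The kernel $\tilde k(x,y)=g(x)^\top g(y)$ is an average of $M/2$ independent single-tree kernels with mean $k_\alpha$. For a tree with parameter $\vartheta$, derivatives of its kernel in $(x,y)$ of order at most $d$ are bounded by $C(\alpha(1+|\vartheta|))^{d+2}$. Sobolev embedding on $\mathbb S\times\mathbb S$ gives $\mathbb E\|\tilde k-k_\alpha\|_\infty^2\le C\alpha^{2d+4}/M$.

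By Markov's inequality and sub-Gaussian tails, the following hold with probability at least $1-\delta/2$:

- $\|\tilde k-k_\alpha\|_\infty\le H^C/\sqrt M$;
- all initial leaf values are at most $C\sqrt{\ln(M/\delta)}$ in modulus;
- all $|y_i|\le H^C$.

Let $\pi=\zeta\,\mathrm dx+\sum_{i\in I_t}\delta_{x_i}$. Choose $U=H^C$ to bound the mass of $\pi$, all $|y_i|$, and both kernels. Testing Eq. (4) with $u=1$, we may also assume $\sigma_t^2\ge1/U$.

**Kernel perturbation.** Put $\tilde K_t(x,y)=g(x)^\top V_t^{-1}g(y)$, and let $\circ$ denote composition of kernels with respect to $\pi$. The reproducing property gives $K_t=k_\alpha-k_\alpha\circ K_t$ and $\tilde K_t=\tilde k-\tilde K_t\circ\tilde k$. With $e=\tilde k-k_\alpha$, these imply
$$\tilde K_t-K_t=e-\tilde K_t\circ e-e\circ K_t+\tilde K_t\circ e\circ K_t .$$
Thus $\|\tilde K_t-K_t\|_\infty\le(1+U^2)^2\|e\|_\infty$.

**Training.** Let $\tilde L_t$ be Eq. (2) with $h$ replaced by $g^\top(\theta-\theta_0)$, and let $\theta^*$ minimize it. Then $|\theta^*-\theta_0|\le U^2$, $\nabla\tilde L_t=2V_t(\theta-\theta^*)$, and
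$$g(x)^\top(\theta^*-\theta_0)=\sum_{i\in I_t}\tilde K_t(x,x_i)y_i.$$
The Hessian of $h$ is block diagonal over trees. On the ball $|\theta-\theta_0|\le3U^2$, its norm is at most $C\alpha^2(U^2+\sqrt{\ln(M/\delta)})/\sqrt M$. By Taylor's theorem, both $|h-g^\top(\theta-\theta_0)|$ and $|\nabla L_t-\nabla\tilde L_t|$ are at most $\epsilon_M=H^CM^{-1/4}\le1$ on this ball.

Since $I\preceq V_t\preceq(1+U^2)I$, an iterate $\theta^{(j)}$ in the ball satisfies
$$|\theta^{(j+1)}-\theta^*|\le(1-2\eta)|\theta^{(j)}-\theta^*|+\eta\epsilon_M.$$
By induction, the iterates stay in the ball, and $|\theta_t-\theta^*|\le e^{-2\eta J}U^2+\epsilon_M$. For large $C_0$, the resulting errors $|h(x;\theta_t)-\mu_t(x)|$ and $|\tilde\sigma_t^2(x)-\sigma_t^2(x)|$ are at most $1/(2U)$. ∎

### B.3 Proof of Theorem 3.1

Apply Lemma E.2 to the retained observations in each cell with $\varrho=\alpha^{-2m}$, and take a union bound with total failure probability $\delta/2$. We work on this event and the event of Lemma B.3.

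Fix $t$ and $x_0\in\mathcal X$. Put $u=K_t(x_0,\cdot)$ and $\sigma=\sigma_t(x_0)$, so that $\|u\|_\alpha\le\sigma$. The reproducing property applied to $f_1+f_2$ gives
$$\mu_t(x_0)-f(x_0)=\sum_{i\in I_t}u(x_i)\big(\xi_i+f_3(x_i)\big)-\langle u,f_1+f_2\rangle_A-f_3(x_0).\tag{11}$$

**Noise and misspecification.** Let $n_Q$ count the retained observations in $Q$, and put $s_Q^2=\sum_{i\in I_t:x_i\in Q}u(x_i)^2$. A retained step has $\sigma_{i-1}(x_i)\ge\varepsilon/2$. Hence Eq. (8) and $\varepsilon\le B$ give $n_Q\varepsilon^2\le CB^2\Lambda^d$.

Use Lemmas E.2 and A.1 for $\xi_i$, and Cauchy–Schwarz for $f_3$. The cell $Q$ then contributes at most $CB\Lambda^{d/2}(\alpha^{-m}\sigma+s_Q)$ to the first term of Eq. (11). There are at most $C\alpha^m$ cells, and Lemma 3.2 with Eq. (7) gives
$$\sum_Qs_Q\le\Big(\sum_Q\frac1{\inf_QW}\Big)^{1/2}\Big(\sum_{i\in I_t}W(x_i)u(x_i)^2\Big)^{1/2}\le C\sqrt\ell\,\sigma .$$
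The first term is therefore at most $CB\sqrt{\ell\Lambda^d}\,\sigma$ in modulus.

**Bias.** Lemma 3.2 and Eq. (7) also give $\|u\|_1\le C\sqrt\ell\,\alpha^{1/2-m}\sigma$. Since $\|f_1\|_\infty\le CB\sqrt\alpha$,
$$|\langle u,f_1\rangle_A|\le B\sigma+\alpha^{m-1}\|u\|_1\|f_1\|_\infty\le CB\sqrt\ell\,\sigma.$$
By Lemma B.2,
$$|\langle u,f_2\rangle_A|\le\|u\|_1\|Af_2\|_\infty\le CB\ell\alpha^{-1/2}\sigma\le CB\sigma.$$

The last term of Eq. (11) is at most $\varepsilon$ in modulus. Lemma B.3 transfers the resulting bound to $h$ and $\tilde\sigma_t$. ∎

## C Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* On the event of Appendix B.3, the regret at step $t$ is at most $\min\{2B,\,2\beta\tilde\sigma_{t-1}(x_t)+2\varepsilon\}$. A step that is not retained costs at most $2(\beta+1)\varepsilon$. By Eq. (8) and Cauchy–Schwarz, the retained steps cost at most
$$2\varepsilon T+4\beta\sum_{t\in I_T}\min\{1,\sigma_{t-1}(x_t)\}\le2\varepsilon T+C\beta\sqrt{T\alpha^m\Lambda^d}.$$
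Substituting $\beta$ proves the claim. ∎

**Lemma C.1.** *In the setting of Theorem 3.3, let $n$ be at least a large constant and $0<\epsilon\le c\min\{1,\sqrt{n^m/T}\}$. Every algorithm has $\mathbb ER_T\ge\epsilon T/4$ for some $f=\epsilon\phi_z$, where $\phi_z$ is the bump of Lemma E.1.*

*Proof.* Take $Y$ as in Lemma E.1 with $|Y|\ge\max\{4,cn^m\}$. Let $\mathbb P_z$ and $\mathbb P_0$ be the laws of the history under $\epsilon\phi_z$ and $0$. Then
$$\sum_{z\in Y}\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\frac{\epsilon^2}2\,\mathbb E_0\sum_{t,z}\phi_z(x_t)^2\le C\epsilon^2T\le|Y|/8.$$
Let $N_z$ count the steps with $\phi_z(x_t)>1/2$, so that $\sum_zN_z\le T$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_zN_z$ over $z$ is at most $T/4+T/4$. Under $\mathbb P_z$, every step not counted by $N_z$ costs at least $\epsilon/2$. ∎

*Proof of Theorem 3.3.* Apply Lemma C.1 with $n=\lceil C\alpha\rceil$ and $\epsilon=c\min\{1,\sqrt{n^m/T}\}$. By Lemma E.1, $\epsilon\phi_z\in\mathcal F_\alpha$ for small $c$. ∎

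## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Let $j=\lfloor(d-3)/2\rfloor\ge1$, so that $2j+2\le m$ and $d_*=m+2j-1$. Put $\beta_0=c_1\alpha^{j-1/2}/\ell$. The small constant $c_1$ is fixed in Case 2, and $C_2$ is chosen afterwards. Since $\alpha\ge C_2$, we may assume that $\alpha$ is large.

We use the bumps of Lemma E.1 with $n=\lceil\alpha\rceil$, so that $\pm\phi_z\in\mathcal F_\alpha$. To *force* a point means to offer it as the only action. By Lemma B.3, with probability at least $7/8$, the UCB index always lies between
$$\mu_t+(\beta/2-1)\sigma_t\quad\text{and}\quad\mu_t+(2\beta+1)\sigma_t.\tag{12}$$

**Case 1: $\beta\ge\beta_0$.** Take a separated set $Y$ with $|Y|\asymp\alpha^m$, a point $z_*\in Y$, and $f=\phi_{z_*}$. Use zero noise, so that $|\mu_t-f|\le\sigma_t$. Force $z_*$ for $\lceil T/2\rceil$ steps. Afterwards, offer $\{z_*,z\}$ with $z$ cycling through $Y\setminus\{z_*\}$.

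In the second phase, $\sigma_t^2(z_*)\le2/T$. Every other point is played at most $CT/\alpha^m$ times. By Lemma E.1, there is a function of squared norm at most $C/\alpha$ that equals $1$ at $z$ and $0$ on the rest of $Y$. Testing Eq. (4) with it gives $\sigma_t^2(z)\ge c\alpha^m/T$.

The index of $z$ is thus at least $c\beta\sqrt{\alpha^m/T}$, while that of $z_*$ is at most $1+C\beta/\sqrt T$. The former is larger, because $\alpha$ is large and
$$\beta^2\alpha^m/T\ge c_1^2\alpha^{d_*}/(T\ell^2)\ge c_1^2C_2^{d_*}.$$
Every step of the second phase therefore costs at least $1/2$.

**Case 2: $\beta<\beta_0$.** All actions will lie in a great subsphere $\mathbb S'=\mathbb S^{2j+2}$. Eq. (1) does not depend on the dimension, so we may compute in the RKHS of $k_\alpha$ on $\mathbb S'$, where Lemma 3.1 also applies.

*Step 1: the design.* Write $x(\vartheta,z)=(\sin\vartheta,\,z\cos\vartheta)$ for $z\in\mathbb S^{2j+1}$. Let $s=L'/\alpha$ for a large constant $L'$. Let $Z$ be a maximal $s$-separated subset of a cap of angular radius $1/4$ in $\mathbb S^{2j+1}$. The set
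$$Y=\{x(ls,z):0\le l\le j,\ z\in Z\}$$
is separated in the sense of Lemma E.1, and $|Y|\asymp\alpha^{2j+1}$. Its kernel matrix satisfies $\mathbf K\succeq c\alpha I$.

Let $u(x)$ be the $j$-th power of the first coordinate of $x$, and let $\mathbf u$ be its vector of values on $Y$. We claim that
$$c/\ell\le\mathbf u^\top\mathbf K^{-1}\mathbf u\le C.\tag{13}$$
The upper bound holds because $\|u\|_\alpha\le C$.

For the lower bound, let $\Gamma(v)$ be the average over $z\in Z$ of $s^{-j}$ times the $j$-th forward difference, with step $s$, of $\vartheta\mapsto v(x(\vartheta,z))$ at $0$. This functional uses only values on $Y$, so Cauchy–Schwarz gives $\mathbf u^\top\mathbf K^{-1}\mathbf u\ge\Gamma(u)^2/\|\Gamma\|^2$. Also, $\Gamma(u)\to j!$ as $s\to0$.

To bound $\|\Gamma\|$, take $\vartheta,\vartheta'\in[0,js]$ and put $R=a+|z-z'|$. The inner product
$$t=x(\vartheta,z)^\top x(\vartheta',z')=\cos(\vartheta-\vartheta')-\tfrac12\cos\vartheta\cos\vartheta'\,|z-z'|^2$$
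satisfies $t\ge1/2$ and $1-rt\ge cR^2$. Since $|\vartheta-\vartheta'|\le Ca$, complex perturbations of the two angles of size $c'R$ change $t$ by at most $Cc'R^2$. For small $c'$, the function $F(rt)$ is therefore holomorphic and bounded by $C/R$ on this polydisc. Cauchy's estimate gives $|\partial_\vartheta^j\partial_{\vartheta'}^jF(rt)|\le CR^{-2j-1}$. Hence
$$\|\Gamma\|^2\le\frac C{|Z|^2}\sum_{z,z'\in Z}(a+|z-z'|)^{-2j-1}\le C\ell,$$
which proves Eq. (13).

*Step 2: the observations.* Fix $z_0=x(0,z)$ for some $z\in Z$, and let $f=-\phi_{z_0}$. Put $\mathbf v=\pm\mathbf u/(js)^j$, with a sign to be chosen. Its entries lie in $[-1,1]$, and $\mathbf v_{z_0}=0$.

Force each $y\in Y\setminus\{z_0\}$ once, with noise $\mathbf v_y$ or $-\mathbf v_y$ according to a fair coin. If the noise differs from $\mathbf v_y$, force $y$ once more with zero noise. Then force $z_0$ for $\lceil T/2\rceil$ steps with zero noise. Since $|Y|\le CT/\alpha$, at least $T/4$ steps remain.

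Every noise variable is conditionally centered. However, the average noise $\bar\xi_y$ at $y$ equals $\mathbf v_y$ or $-\mathbf v_y/2$. These averages are independent, and $\mathbb E\bar\xi=\mathbf v/4$.

*Step 3: amplification.* Let $\mathbf D\preceq I$ be the diagonal matrix of reciprocal sample counts. The current estimate is $\mu=\mu^f+\mu^\xi$, where the noiseless part satisfies $\|\mu^f\|_\infty\le C\sqrt\alpha$, and
$$\mu^\xi=k_\alpha(\cdot,Y)(\mathbf K+\mathbf D)^{-1}\bar\xi.$$
Its inner product with $u$ is
$$\langle\mu^\xi,u\rangle_\alpha=\mathbf u^\top\mathbf K^{-1}\bar\xi-\mathbf u^\top\mathbf K^{-1}\mathbf D(\mathbf K+\mathbf D)^{-1}\bar\xi.$$
We have $|\bar\xi|\le C\alpha^{j+1/2}$, and Eq. (13) gives $|\mathbf K^{-1}\mathbf u|\le C\alpha^{-1/2}$. The second term is thus $\mathcal O(\alpha^{j-1})$. The first has variance at most $C/\alpha$ and a mean of modulus at least $c\alpha^j/\ell$. By Chebyshev's inequality, $|\langle\mu^\xi,u\rangle_\alpha|\ge c\alpha^j/\ell$ with probability at least $3/4$.

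Since $u$ has bounded degree, Lemma 3.1 gives $|\langle\mu^\xi,u\rangle_\alpha|\le C\int_{\mathbb S'}|\mu^\xi|$. Moreover, $\|\mu^\xi\|_\alpha^2\le\bar\xi^\top\mathbf K^{-1}\bar\xi\le C\alpha^{2j}$, so $\|\mu^\xi\|_\infty\le C\alpha^{j+1/2}$. The set $\{\phi_{z_0}>1/2\}$ has measure at most $C\alpha^{-4}$ in $\mathbb S'$, and contributes negligibly to the integral. Hence $|\mu^\xi|\ge c\alpha^j/\ell$ at some point outside this set.

Changing the sign of $\mathbf v$ preserves the counts and negates $\mu^\xi$. For one of the two signs, with probability at least $3/8$, there is therefore a point $x_0$ with
$$f(x_0)\ge-\tfrac12,\qquad\mu(x_0)\le-c_2\alpha^j/\ell .$$

*Step 4: the error persists.* Offer $\{x_0,z_0\}$ with zero noise in all remaining steps. Let $\bar y=f|_Y+\bar\xi$. The current residual $e=f(z_0)-\mu(z_0)$ is the $z_0$ entry of $\mathbf D(\mathbf K+\mathbf D)^{-1}\bar y$. Hence $|e|\le C\alpha^{j-1/2}/T\le1$.

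Let $K$ and $\sigma$ be the current covariance and standard deviation. Playing $z_0$ a further $N\le T$ times changes $\mu(x)$ by
$$\frac{NK(x,z_0)\,e}{1+N\sigma^2(z_0)}.$$
At $z_0$, this only shrinks the residual. At $x_0$, its modulus is at most $\sigma(x_0)\sqrt T|e|\le C\alpha^j/\sqrt T$, which is negligible compared with $\alpha^j/\ell$.

As long as $x_0$ is not played, Eq. (12) shows that the index of $z_0$ is at least $-3$. The index of $x_0$ is at most
$$-\frac{c_2\alpha^j}{2\ell}+C(2\beta_0+1)\sqrt\alpha<-3,$$
provided that $c_1$ is small and $\alpha$ is large. By induction, $x_0$ is never played. With probability at least $3/8-1/8$, the regret is therefore at least $T/8$. ∎

### D.2 Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* For $f\in\mathcal A^\nu$, take $f_1=0$, and let $f_2$ be the approximating polynomial of degree at most $\lfloor\alpha\rfloor$. Assumption 3.1(ii)–(iii) holds with $B=2$ and $\varepsilon=\alpha^{-\nu}$. For a multiple of $\mathcal A^\nu$, scale $B$ and $\varepsilon$. Theorem 3.2 gives the upper bound.

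If $\|f\|_{\rm NTK}\le1$, the addition formula and Cauchy–Schwarz give
$$\Big\|\sum_{i\ge n}P_if\Big\|_\infty^2\le C\sum_{i\ge n}(i+1)^{-d}(i+1)^{d-2}\le\frac C{n+1}.$$
The unit ball of $\mathcal H_{\rm NTK}$ thus lies in a multiple of $\mathcal A^{1/2}$.

For the lower bounds, apply Lemma C.1 with $n=\lceil CT^{1/(2\nu+m)}\rceil$ and $\epsilon=cn^{-\nu}$. The function $\epsilon\phi_z$ has degree less than $2mn$ and modulus at most $\epsilon$, so it belongs to $\mathcal A^\nu$. For $\nu=1/2$, its squared NTK norm is at most $C\epsilon^2n^dn^{-m}\le1$. ∎

*Proof of Corollary 4.2.* The bound is trivial if $\alpha=T$, so assume otherwise. There is a polynomial $\psi:[-1,1]\to[0,1]$ of degree at most $C\gamma^{-1}\ln(eT)$ that is within $1/(2\mathcal DT)$ of the unit step on $\gamma\le|t|\le1$ (see, e.g., [6]).

Define $f_2$ by replacing each hard split of $f$ with $\psi(w^\top x)$. Each tree still outputs a convex combination of its leaves, so $|f_2|\le1$ on $\mathbb S$. On $\mathcal X$, the correct leaf has weight at least $1-1/(2T)$, so $|f-f_2|\le1/T$. Apply Theorem 3.2 with $\varepsilon=1/T$. ∎

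## E Helper lemmas

For an integer $n\ge1$ and $z\in\mathbb S$, define
$$\phi_z(x)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^{2m},\qquad\cos\vartheta=x^\top z.$$
This is a polynomial of degree less than $2mn$, and $\phi_z(z)=1$. Call $Y\subset\mathbb S$ *separated* if $\operatorname{dist}(z,z')\ge L/n$ for distinct $z,z'\in Y$, where $L$ is a sufficiently large constant. A maximal separated set has $\asymp n^m$ points.

**Lemma E.1** (Polynomial bumps). *Let $Y$ be separated.*

*(i) We have $0\le\phi_z\le1$, $\int\phi_z\le Cn^{-m}$, and $\sum_{z\in Y}\phi_z\le C$. For $z\in Y$, we have $\sum_{z'\in Y\setminus\{z\}}\phi_{z'}(z)\le1/2$, and the sets $\{\phi_z>1/2\}$ are disjoint.*

*(ii) If $n\le C\alpha$, then $\|\sum_{z\in Y}b_z\phi_z\|_\alpha^2\le C|b|^2/n$ for all $b\in\mathbb R^Y$.*

*(iii) If $n=\lceil\alpha\rceil$, the matrix of $k_\alpha$ on $Y$ satisfies $\mathbf K\succeq c\alpha I$.*

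*Proof.* Part (i) follows from $\phi_z(x)\le\min\{1,(n\operatorname{dist}(x,z))^{-2m}\}$ by summing over dyadic shells.

For (ii), Cauchy–Schwarz and (i) bound the squared $L^2$ norm by $Cn^{-m}|b|^2$. Lemma 3.1 gives $\lambda_i^{-1}\le Cn^{m-1}$ for all degrees $i$ involved.

For (iii), the symmetric matrix $(\phi_z(z'))_{z,z'\in Y}$ is within $1/2$ of the identity in spectral norm. By (ii), any $\mathbf v\in\mathbb R^Y$ has an interpolant of squared norm at most $C|\mathbf v|^2/\alpha$. The least squared norm of an interpolant is $\mathbf v^\top\mathbf K^{-1}\mathbf v$. ∎

**Lemma E.2** (Self-normalized bound, [1]; see also [21]). *Let $\xi_i$ be conditionally $B$-sub-Gaussian. Let the points $x_i$ and the events $\{i\in\mathcal I\}$ be predictable, and fix $\varrho>0$. With probability at least $1-\delta'$, for all $t$ and all $u\in\mathcal H_\alpha$,*
$$\Big|\sum_{i\in\mathcal I,\,i\le t}u(x_i)\xi_i\Big|^2\le B^2\Big(\ln\det(I+\varrho^{-1}\mathbf K)+2\ln\frac1{\delta'}\Big)\Big(\varrho\|u\|_\alpha^2+\sum_{i\in\mathcal I,\,i\le t}u(x_i)^2\Big),$$
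*where $\mathbf K$ is the matrix of $k_\alpha$ on the points in the sum.*
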